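# On the Convergence of Stochastic Primal-Dual Methods under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal-dual hybrid gradient method (SPDHG) and the stochastic primal-dual coordinate method (SPDC) have strong guarantees when examples are drawn independently. We ask whether these guarantees survive when the data are reshuffled in every epoch. For least squares with any convex quadratic regularizer, we prove that reshuffled SPDHG converges almost surely and in mean square, with step-sizes and accelerated complexity that match independent sampling up to absolute constants. For general convex problems the guarantees fail. Given any step-sizes and extrapolation parameters, we construct a strongly convex least-squares problem with four variables, two of them bounded below, on which the iterates diverge exponentially with probability one. The construction applies to both methods and covers their standard accelerated tunings.

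## 1 Introduction

Training a regularized linear predictor on examples $a_1,\dots,a_n\in\mathbb R^d$ amounts to solving

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(a_i^\top x)+g(x), \tag{1}$$

where the losses $f_i$ and the regularizer $g$ are closed, proper and convex. Stochastic primal-dual methods keep one dual variable per example and read a single example per iteration. They allow nonsmooth terms and constraints, and they attain accelerated rates under strong convexity.

Let $A$ have rows $a_i^\top$, let $R=\max_i|a_i|$, and let $f_i^*$ be the conjugate of $f_i$. Starting from $(x_0,y_0)$ and $\bar x_0=x_0$, the methods we consider select an index $i_k$, update only that coordinate of $y$, and then update $x$:

$$y_{k+1}^{(i_k)}=\operatorname{prox}_{\sigma f_{i_k}^*}\big(y_k^{(i_k)}+\sigma a_{i_k}^\top\bar x_k\big),\qquad \bar y_{k+1}=y_{k+1}+n\theta(y_{k+1}-y_k), \tag{2}$$

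$$x_{k+1}=\operatorname{prox}_{\tau g}\big(x_k-\tau A^\top\bar y_{k+1}\big),\qquad \bar x_{k+1}=x_{k+1}+\beta(x_{k+1}-x_k). \tag{3}$$

Here $\tau,\sigma>0$ are step-sizes and $\theta,\beta\ge0$ are extrapolation parameters. Taking $\beta=0$ gives SPDHG (Chambolle et al., 2018), written with the dual step first. Taking $\theta=1-1/n$ gives SPDC (Zhang & Xiao, 2017).

Under *random reshuffling*, each block of $n$ iterations, called an epoch, visits the examples in a fresh uniformly random order. This paper asks whether (2)–(3) still converges when the indices are chosen in this way.

### 1.1 Previous Work with Independent Sampling

Both methods are randomized forms of the algorithm of Chambolle & Pock (2011). With independent uniform indices and $\theta=1$, SPDHG converges almost surely to a saddle point, whenever one exists, provided that

$$n\tau\sigma R^2<1 \tag{4}$$

(Gutiérrez et al., 2021; Alacaoglu et al., 2022). This condition does not involve the losses or the regularizer.

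Suppose that $g$ is $\lambda$-strongly convex and every $f_i^*$ is $\mu$-strongly convex, and let $Q=nR^2/(\lambda\mu)$ denote the condition number. With suitable parameters, both methods reach accuracy $\epsilon$ in

$$O\big((n+\sqrt{nQ})\log(1/\epsilon)\big) \tag{5}$$

iterations (Zhang & Xiao, 2017; Chambolle et al., 2018). These proofs use the fact that $i_k$ is independent of the current iterate, which is false under reshuffling.

### 1.2 Previous Work with Reshuffling

Reshuffling has been studied extensively for stochastic gradient descent, where it often improves on independent sampling (Nagaraj et al., 2019; Mishchenko et al., 2020; Liu, 2026).

Less is known about methods with dual variables. Sun et al. (2020) show that the *expected* iterates of randomly permuted ADMM converge on nonsingular linear systems, and Chen et al. (2019) extend this to equality-constrained quadratic programs. Mihić et al. (2020) show, for a variant of that method, that convergence of the expected iterates need not imply convergence of the iterates. Song & Diakonikolas (2023) handle cyclic orders with a different algorithm, which extrapolates the operator between passes. We know of no earlier convergence or divergence theorem for (2)–(3) under reshuffling.

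Our proofs use several existing devices.

- Nagaraj et al. (2019) bound the bias of sampling without replacement by swapping two indices.
- Sun et al. (2020) pair each order with its reverse to make an expected update symmetric.
- Switching between curvatures is used to defeat the heavy-ball method by Lessard et al. (2016), and Nesterov's method on finite sums by Assran & Rabbat (2020).
- Adding a corrector to a Lyapunov function is standard in stochastic approximation (Kushner & Yin, 2003).

### 1.3 Contributions

We first treat least squares with an arbitrary convex quadratic regularizer. We prove that reshuffled SPDHG converges almost surely and in mean square under a step-size condition with an absolute constant, and that it attains the complexity (5). No incoherence assumption on the data is needed.

We then show that this result does not extend to convex problems. Two bound constraints can make the method diverge almost surely, for any $n\ge2$ and any fixed parameters. Therefore no constant on the right-hand side of (4), however small, is sufficient under reshuffling. The tunings that give (5) under independent sampling diverge as well.

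## 2 Preliminaries and Analysis Framework

We write $|\cdot|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $t_+=\max\{t,0\}$. A solution is a saddle point $(x^\star,y^\star)$ of

$$\mathcal L(x,y)=g(x)+\langle Ax,y\rangle-\sum_i f_i^*(y^{(i)}).$$

Two changes of variables will be used throughout.

*Translation.* Up to a constant, $\mathcal L(x-x',y-y')$ has the same form as $\mathcal L$, with $g$ and $f_i^*$ shifted and modified by linear terms. Its iterates are those of $\mathcal L$ shifted by $(x',y')$. We may therefore place a saddle point at the origin.

*Normalization.* Dividing $x$ by $\sqrt{n\tau}$ and $y$ by $\sqrt\sigma$ turns (2)–(3) into the same method with

$$\sigma=1,\qquad \tau=h:=1/n. \tag{6}$$

This multiplies $A$ by $\sqrt{n\tau\sigma}$, the curvature of $g$ by $n\tau$, and the curvature of $f_i^*$ by $\sigma$.

The difficulty comes from small singular values. Along a singular direction of the normalized matrix with value $\varepsilon$, and with little regularization, the pair $(x,y)$ rotates by an angle of order $\varepsilon$ per epoch. It loses only a fraction of order $\varepsilon^2$ of its squared norm. Reshuffling changes the speed of the dual variable by a relative amount that does not vanish with $\varepsilon$, so the damping cannot absorb this bias. The next two sections examine whether the bias cancels over time.

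## 3 The Quadratic Setting

Suppose that

$$g(x)=\tfrac12x^\top\Lambda x+v^\top x,\qquad f_i^*(y)=\tfrac\mu2y^2+c_iy, \tag{7}$$

where $\Lambda\succeq\lambda I$ and $\lambda,\mu\ge0$. For $\mu>0$ the loss is $f_i(t)=(t-c_i)^2/(2\mu)$. For $\mu=0$ it enforces $a_i^\top x=c_i$. We measure the error after $t$ epochs by

$$N_t=\frac{|x_{tn}-x^\star|^2_{I+\tau\Lambda}}{n\tau}+\frac{|y_{tn}-y^\star|^2}{\sigma}.$$

**Theorem 1.** *There are absolute constants $\omega,c>0$ with the following property. Let $n\ge2$, and suppose that (7) holds and a saddle point exists. Run (2)–(3) under random reshuffling with $\theta=1$, $\beta=0$ and*

$$n\tau\sigma R^2\le\omega,\qquad\sigma\mu\le\omega.$$

*Then the iterates converge to a saddle point almost surely, and linearly in mean square. If $\lambda,\mu>0$, then for all $t$,*

$$\mathbb E[N_t]\le2\big(1+c\min\{n\tau\lambda,\sigma\mu\}\big)^{-t}N_0.$$

The proof is in Appendix A. It splits the bias of an epoch into a *symmetric* matrix applied to the dual increment and a telescoping remainder. Both parts can be absorbed into a quadratic Lyapunov function.

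**Corollary 1.1.** *Let $\lambda,\mu>0$ and $\rho=\min\{\omega,\sqrt{\omega n/Q}\}$. With $\sigma=\rho/\mu$ and $\tau=\rho/(n\lambda)$, reshuffled SPDHG achieves $\mathbb E[N_t]\le\epsilon N_0$ within the number of iterations given by (5).*

Indeed, these choices give $n\tau\sigma R^2=\rho^2Q/n\le\omega$ and $n\tau\lambda=\sigma\mu=\rho\le\omega$, and $n/\rho=O(n+\sqrt{nQ})$.

## 4 The Constrained Setting

We now add lower bounds on two coordinates of $x$. The bias then depends on which bounds are active, and it need not cancel over a rotation.

### 4.1 An Impossibility Result

Our instances have $R=1$ and $\lambda=\mu$. We allow the parameters to depend on $\mu$, and assume only that

$$\tau,\sigma,\theta,\beta\ \text{ have finite limits as }\mu\downarrow0,\text{ and the limits of }\tau,\sigma\text{ are positive}. \tag{8}$$

Constant parameters satisfy (8). So do the accelerated tunings of Zhang & Xiao (2017) and Chambolle et al. (2018) for uniform sampling.

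**Theorem 2.** *Let $n\ge2$, let the parameters satisfy (8), and let $(x_0,y_0)\in\mathbb R^4\times\mathbb R^n$. For every sufficiently small $\mu>0$, there is a problem of the form (7), with lower bounds on two coordinates added to $g$, such that $R=1$, $\Lambda$ is diagonal with smallest entry $\mu$, and under random reshuffling*

$$\liminf_{t\to\infty}\frac1t\log\big|(x_{tn},y_{tn})-(x^\star,y^\star)\big|>0,\qquad\limsup_{k\to\infty}|x_k|=\infty$$

*almost surely. If $x_0=0$, the two bounds are nonnegativity constraints.*

*Proof.* We use the normalization (6), although $\tau$ and $\sigma$ will continue to denote the original step-sizes. We first build a problem whose saddle point is the origin. Put $\varepsilon=\sqrt\mu$. A second small parameter $\kappa$ will be fixed before $\varepsilon$.

**The problem.** Write $x=(\xi,z)\in\mathbb R\times\mathbb R^3$. Let $b^{(1)}=1$, $b^{(2)}=-1$, and

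$$a_i=\Big(\varepsilon(b^{(i)}-1),\ s,\ s,\ s+\frac{s\varepsilon b^{(i)}}{\sqrt2\,\kappa}\Big),\qquad i=1,2.$$

For $i\ge3$ set $b^{(i)}=0$ and $a_i=0$. Those dual coordinates do not affect the other variables. Choose $s>0$ so that $\max_i|a_i|^2=n\tau\sigma$. This is possible for small $\varepsilon$, and $s^2=n\tau\sigma/3+o(1)$. With $\nu=n\kappa/s^2$, define

$$f_i^*(y)=\frac{\sigma\varepsilon^2}{2}y^2,\qquad g(x)=\frac{n\tau\varepsilon^2}{2}\xi^2+\frac{n(1-\nu)}{2\nu}|z|^2\quad\text{on }\{z^{(2)},z^{(3)}\ge0\},$$

and $g=+\infty$ elsewhere. For small $\kappa$ we have $\nu\le1/2$. Undoing the normalization then gives $R=1$ and $\lambda=\mu$ for small $\varepsilon$. The origin is the unique saddle point, and each iteration is a positively homogeneous map.

**Slow and fast variables.** Define

$$\eta=\frac{y^{(1)}-y^{(2)}}{\sqrt2},\qquad p=-\frac\kappa\varepsilon\big(y^{(1)}+y^{(2)}\big),\qquad\zeta=\frac s\varepsilon z,$$

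and define barred variables from $\bar x,\bar y$ in the same way. Let $b_k=b^{(i_k)}$, and let $\varepsilon d_k$ be the change in $y^{(1)}+y^{(2)}$ at iteration $k$. For fixed $\kappa$, and on bounded sets of these variables, (2)–(3) give

$$\xi_{k+1}=\xi_k-\sqrt2\,h\varepsilon\eta_k+O(\varepsilon^2),\qquad\eta_{k+1}=\eta_k+\varepsilon b_kd_k/\sqrt2. \tag{9}$$

Thus $\xi$ and $\eta$ move slowly. Let $\varepsilon\to0$ with $\bar\xi_0-\xi_0\to0$. Over one epoch, the remaining updates converge, uniformly on bounded sets, to the *frozen system*

$$\begin{aligned}
d_k&=b_k\xi+b_k^2e_k,& e_k&=\mathbf 1^\top\bar\zeta_k-\xi,\\
p_{k+1}&=p_k-\kappa d_k,&\bar p_{k+1}&=p_k-\kappa(1+n\theta)d_k,\\
\zeta_{k+1}&=\Pi\big(\nu\zeta_k+(\bar p_{k+1},\bar p_{k+1},\bar p_{k+1}-\eta)\big),\quad&\bar\zeta_{k+1}&=\zeta_{k+1}+\beta(\zeta_{k+1}-\zeta_k).
\end{aligned} \tag{10}$$

Here $\Pi$ is the projection onto $\mathbb R\times\mathbb R_+^2$, the pair $(\xi,\eta)$ is constant, and the parameters take their limiting values. In particular $\nu=3\kappa/(\tau\sigma)$.

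Let

$$\phi(p,\eta)=\big(p,\ p_+,\ (p-\eta)_+\big).$$

The function $p\mapsto\mathbf 1^\top\phi(p,\eta)$ has slopes in $[1,3]$. Hence $\mathbf 1^\top\phi(p,\eta)=\xi$ has a unique solution $p^*(\xi,\eta)$, which is Lipschitz and positively homogeneous.

Write $(\xi,\eta)=r(\cos\psi,\sin\psi)$, and let

$$\chi(\psi)=1+\mathbb 1\{p^*>0\}+\mathbb 1\{p^*>\eta\}$$

count the coordinates of $\phi(p^*,\eta)$ that are not at a bound. We have $p^*>0$ exactly when $\xi>(-\eta)_+$, that is, for $\psi\in(-\pi/4,\pi/2)$. We have $p^*>\eta$ exactly when $\xi>\eta+\eta_+$, that is, for $\psi\in(-3\pi/4,\arctan\frac12)$. Call the four endpoints the *switching angles*. Since $\cos\psi\sin\psi$ is the derivative of $\frac12\sin^2\psi$,

$$\int_0^{2\pi}\chi(\psi)\cos\psi\sin\psi\,d\psi=\tfrac12\big(1-\tfrac12\big)+\tfrac12\big(\tfrac15-\tfrac12\big)=\tfrac1{10}. \tag{11}$$

We will keep the fast variables in the region

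$$|p-p^*|\le\sqrt\kappa\,r,\qquad|\zeta-\phi(p,\eta)|\le C_1\kappa r,\qquad|\bar\zeta-\phi(p,\eta)|\le C_1\kappa r. \tag{12}$$

**Lemma 1.** *There are constants $C_1,C_2$ and $c_*\ge1$, depending only on $n$ and the limits in (8), such that the following holds for small $\kappa$. Run one epoch of (10) from a state satisfying (12) with $r=1$, and let $\Xi=\sum_{k<n}b_kd_k-2\xi$.*

*(a) For every order, the final state satisfies (12) with the right-hand sides replaced by $(1-\kappa)\sqrt\kappa$, $C_1\kappa/2$ and $C_1\kappa/2$.*

*(b) For every order, $|\Xi|\le C_2\kappa$.*

*(c) Let $\mathcal U$ be an open neighborhood of the switching angles. If $\psi\notin\mathcal U$ and $\kappa$ is small enough in terms of $\mathcal U$, then $|\mathbb E\Xi-c_*\kappa\chi(\psi)\xi|\le C_2\kappa^2$.*

Lemma 1 is proved in Appendix B.

**An invariant cone.** Let $\mathcal C$ be the set of states with $r>0$ that satisfy (12) and $|\bar\xi-\xi|\le\sqrt\varepsilon\,r$. For fixed $\kappa$ and small $\varepsilon$, every epoch of the actual method maps $\mathcal C$ into itself.

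To see this, take $r=1$ by homogeneity. The margins in Lemma 1(a) do not depend on $\varepsilon$, while the actual and frozen epochs differ by $o(1)$ uniformly. Moreover, (9) shows that $(\xi,\eta)$ moves by $O(\varepsilon)$ and that $\bar\xi_n-\xi_n=O(\varepsilon)$.

**Growth.** Summing (9) over an epoch that starts in $\mathcal C$ with $r=1$ gives

$$\Delta\xi=-\sqrt2\,\varepsilon\eta+o(\varepsilon),\qquad\Delta\eta=\sqrt2\,\varepsilon(\xi+\Xi/2)+o(\varepsilon).$$

Therefore, uniformly over states and orders,

$$\Delta\log r^2=\sqrt2\,\varepsilon\,\eta\,\Xi+o(\varepsilon),\qquad\Delta\psi=\sqrt2\,\varepsilon(1+\xi\,\Xi/2)+o(\varepsilon). \tag{13}$$

By (11), we can choose a continuous $2\pi$-periodic function $w$ with mean $\bar w>0$ such that $w\le c_*\chi\cos\psi\sin\psi$ everywhere and $w\le-C_2$ on an open neighborhood $\mathcal U$ of the switching angles. It suffices to lower $c_*\chi\cos\psi\sin\psi$ on four sufficiently short arcs. Neither $w$ nor $\mathcal U$ depends on $\kappa$. Lemma 1(b) on $\mathcal U$ and Lemma 1(c) off $\mathcal U$ then give

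$$\eta\,\mathbb E\Xi\ge\kappa w(\psi)-C_2\kappa^2\qquad\text{for all }\psi.$$

Let $H$ be a periodic $C^1$ function with $H'=\bar w-w$, and put $\Psi=\log r^2+\kappa H(\psi)$. By (13) and Lemma 1(b),

$$\mathbb E[\Delta\Psi]\ge\sqrt2\,\varepsilon\big(\kappa\bar w-O(\kappa^2)\big)-o(\varepsilon).$$

Fix $\kappa$ small, and then take $\varepsilon$ small. On all of $\mathcal C$, by homogeneity, we have $\mathbb E[\Delta\Psi]\ge\varepsilon\kappa\bar w$, the increment $\Delta\Psi$ is bounded, and $\Delta\psi\in[\varepsilon,2\varepsilon]$.

The orders in different epochs are independent. The strong law for bounded martingale differences therefore gives $\liminf_t\Psi_{tn}/t\ge\varepsilon\kappa\bar w$ almost surely. Since $H$ is bounded and $r\le|(x,y)|$, the iterates grow exponentially. The bounds on $\Delta\psi$ imply that $|\xi|\ge r/2$ infinitely often, so $x_k$ is unbounded.

**The initial point.** The state with $\xi=p=-1$, $\eta=0$, $\zeta=(-1,0,0)$ and $\bar x=x$ lies in $\mathcal C$. Translate the problem so that this state becomes $(x_0,y_0)$. Both constrained coordinates vanish in this state, so their lower bounds become the corresponding coordinates of $x_0$. ∎

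Nonsmoothness is not essential. Replacing the bounds by the penalty $\frac1{2\varepsilon}\sum_{j=2,3}(-z^{(j)})_+^2$ leads to the same frozen system. The proof then gives divergence on a smooth, strongly convex objective.

### 4.2 Example

Take $n=2$, $\theta=1$ and $\beta=0$, with $2\tau\sigma\le\omega$ and $\omega<1$. The two examples push $y^{(1)}+y^{(2)}$ in opposite directions. After the first push, every coordinate of $z$ that is not at its bound reacts against it.

Under independent sampling, this reaction helps and hinders the next update equally often. Under reshuffling, the second example of an epoch is always the other one, so the reaction helps. Here $c_*=3$, and to first order in $\kappa$ the slow variables follow

$$\dot\xi=-\eta,\qquad\dot\eta=\big(1+\tfrac32\kappa\chi(\psi)\big)\xi.$$

If $\chi$ were constant, the orbits would be ellipses. The bounds make the trajectory switch between ellipses, and (11) says that the switches produce a net gain in each revolution.

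For small $\mu$, the same data and step-sizes thus give three outcomes. With the bounds and independent sampling, the method converges because (4) holds. With reshuffling and no bounds, it converges by Theorem 1. With reshuffling and the bounds, it diverges almost surely.

## 5 Conclusions

Reshuffled SPDHG retains its accelerated complexity on quadratically regularized least squares. On general convex problems, neither SPDHG nor SPDC admits a sufficient condition of the form (4) under reshuffling, even with strong convexity.

Some questions remain. We have not computed the constant $\omega$, and we do not know whether Theorem 1 holds on the whole range (4). The divergence in Theorem 2 is slow and requires a large condition number, so it leaves room for step-sizes that shrink as $Q$ grows. Finally, our construction places the nonlinearity in the regularizer. The case of a nonquadratic loss with an isotropic ridge penalty is not decided here.

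## References

Alacaoglu, A., Fercoq, O., and Cevher, V. On the convergence of stochastic primal-dual hybrid gradient. *SIAM J. Optim.*, 2022.

Assran, M. and Rabbat, M. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.

Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

Chambolle, A., Ehrhardt, M. J., Richtárik, P., and Schönlieb, C.-B. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 2018.

Chen, C., Li, M., Liu, X., and Ye, Y. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. *Math. Program.*, 2019.

Diaconis, P. and Shahshahani, M. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

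Gutiérrez, E. B., Delplancke, C., and Ehrhardt, M. J. Convergence properties of a randomized primal-dual algorithm with applications to parallel MRI. *SSVM*, 2021.

Kushner, H. J. and Yin, G. G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Liu, Z. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406, 2026.

Mihić, K., Zhu, M., and Ye, Y. Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. arXiv:1903.01786, 2020.

Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

Nagaraj, D., Jain, P., and Netrapalli, P. SGD without replacement: sharper rates for general smooth convex functions. *ICML*, 2019.

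Song, C. and Diakonikolas, J. Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.*, 2023.

Sun, R., Luo, Z.-Q., and Ye, Y. On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.*, 2020.

Zhang, Y. and Xiao, L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *JMLR*, 2017.

## A Proof of Theorem 1

Translate a saddle point to the origin, which removes the linear terms in (7), and normalize as in (6). In this appendix $A,\Lambda,\mu$ denote the normalized quantities, so

$$|a_i|^2\le\omega,\qquad h\|A\|^2\le\omega,\qquad\mu\le\omega.$$

The letter $C$ denotes absolute constants, and $\omega$ is taken sufficiently small.

For sequences $u=(u_0,\dots,u_{n-1})$ we use the inner product $\langle u,v\rangle=h\sum_k\langle u_k,v_k\rangle$, its norm $\|u\|$, and $\|u\|_\Lambda^2=\langle u,\Lambda u\rangle$. Matrices act termwise, and vectors are identified with constant sequences. Let $J$ reverse a sequence. We call an operator $F$ *reversible* if $F^*=JFJ$. Sums, adjoints and inverses of reversible operators are reversible, as are products of the form $FGF$.

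Consider one epoch with a deterministic initial state $X_0=(x_0,y_0)$ and order $\pi=(i_0,\dots,i_{n-1})$. Let $\delta_k=y_{k+1}-y_k$, and let $E_i$ project onto coordinate $i$. Each dual coordinate is updated exactly once, so

$$(1+\mu)\delta_k=E_{i_k}(Ax_k-\mu y_0),\qquad(I+h\Lambda)x_{k+1}=x_k-A^\top(hy_{k+1}+\delta_k). \tag{14}$$

Put $S=(I+h\Lambda)^{-1}$ and $\Gamma_t=S^t+h\sum_{j=1}^tS^j$. Unrolling the second equation gives $x_k=x_k^\circ+q_k$, where $x_k^\circ$ is deterministic and

$$q_k=-\sum_{l<k}\Gamma_{k-l}A^\top\delta_l,\qquad(1+\mu)\delta_k=E_{i_k}(e_k+Aq_k), \tag{15}$$

with $e_k=Ax_k^\circ-\mu y_0$.

### A.1 Bias and variance of one epoch

In this subsection, $e$ in (15) is an arbitrary deterministic sequence.

**Lemma 2.** *Let $\pi'$ be obtained from $\pi$ by swapping positions $l$ and $l'$, and let primes denote the corresponding solution of (15). With $m_{ll'}=|\delta_l|+|\delta_{l'}|+|\delta'_l|+|\delta'_{l'}|$,*

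$$\max_{k\le n}|q_k-q_k'|_{I+h\Lambda}^2+\sum_{k\ne l,l'}|\delta_k-\delta_k'|^2\le C\omega m_{ll'}^2.$$

*Proof.* Let $\vartheta=\delta-\delta'$ and $v=q-q'$. Then $v_k=p_k+z_k$, where $p_0=z_0=0$ and

$$p_{k+1}=S(p_k-A^\top\vartheta_k),\qquad z_{k+1}=z_k+hp_{k+1}.$$

Set $\tilde v_k=v_k-A^\top\vartheta_k=v_{k+1}+h(\Lambda-I)p_{k+1}$. Expanding the square gives

$$|\tilde v_k|^2\ge|v_{k+1}|^2+2h|p_{k+1}|_\Lambda^2+2h\langle z_{k+1},\Lambda p_{k+1}\rangle-2h\langle v_{k+1},p_{k+1}\rangle.$$

By convexity,

$$|z_{k+1}|_{I+\Lambda}^2-|z_k|_{I+\Lambda}^2\le2h\langle z_{k+1},(I+\Lambda)p_{k+1}\rangle.$$

Since $p_{k+1}=S(\tilde v_k-z_k)$, the norms of $p_{k+1},z_{k+1},v_{k+1}$ are at most $C(|\tilde v_k|+|z_k|)$. Hence $\mathcal E_k=|v_k|^2+|z_k|_{I+\Lambda}^2$ satisfies

$$\mathcal E_{k+1}+2h|p_{k+1}|_\Lambda^2\le(1+Ch)\big(|\tilde v_k|^2+|z_k|_{I+\Lambda}^2\big). \tag{16}$$

For $k\ne l,l'$ we have $(1+\mu)\vartheta_k=E_{i_k}Av_k$, so $|\tilde v_k|^2\le|v_k|^2-|\vartheta_k|^2$. At the other two positions, $|\tilde v_k|^2\le2|v_k|^2+2\omega m_{ll'}^2$.

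Iterating (16) for at most $1/h$ steps bounds $\mathcal E_k$, $h|p_k|_\Lambda^2$ and $\sum_{k\ne l,l'}|\vartheta_k|^2$ by $C\omega m_{ll'}^2$. Finally, $h|v_k|_\Lambda^2\le2h|p_k|_\Lambda^2+2h|z_k|_\Lambda^2$. ∎

**Lemma 3.** *Let $D=n\,\mathbb E\delta$ and $M=\sum_k\mathbb E|\delta_k|^2$. Then*

$$M\le(1+C\omega)\|D\|^2,\qquad\mathbb E|q_n-\mathbb Eq_n|_{I+h\Lambda}^2\le C\omega\|D\|^2.$$

*Moreover, there is a reversible operator $B$, independent of $e$, with $\|B\|\le C\omega$ and*

$$e+A\,\mathbb Eq=(1+\mu)D-BD.$$

*Proof.* We use the spectral gap of random transpositions (Diaconis & Shahshahani, 1981) in the following form. If $\pi$ is a uniform ordering of $N$ items and $f$ takes values in a Euclidean space, then

$$\mathbb E|f-\mathbb Ef|^2\le\frac1{2N}\sum_{l<l'}\mathbb E|f(\pi)-f(\pi^{ll'})|^2, \tag{17}$$

where $\pi^{ll'}$ is $\pi$ with positions $l,l'$ swapped.

Since $\pi^{ll'}$ is also uniform, $\sum_{l<l'}\mathbb Em_{ll'}^2\le8(n-1)M$. Also, $\mathbb E[\delta_k\mid i_k=i]=E_iD_k$. Apply (17) conditionally on $i_k$, sum over $k$, and use Lemma 2:

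$$M-\|D\|^2=\sum_k\mathbb E\big|\delta_k-\mathbb E[\delta_k\mid i_k]\big|^2\le\frac{C\omega}{2(n-1)}\sum_{l<l'}\mathbb Em_{ll'}^2\le C\omega M.$$

This proves the first bound. Applying (17) to $q_n$ proves the second.

Next let $b=(1+\mu)D-e-A\,\mathbb Eq$. By (15),

$$b_k^{(i)}=a_i^\top\big(\mathbb E[q_k\mid i_k=i]-\mathbb Eq_k\big).$$

Swapping index $i$ into position $k$ turns a uniform order into a uniform order conditioned on $i_k=i$. As $i$ varies, its original position runs over all positions. Jensen's inequality and Lemma 2 therefore give $|b_k|^2\le C\omega^2\sum_{l\ne k}\mathbb Em_{kl}^2$. It follows that $\|b\|^2\le C\omega^2M\le C\omega^2\|D\|^2$.

It remains to write $b=BD$ with $B$ reversible. Define

$$(Ku)_k=\sum_{l<k}A\Gamma_{k-l}A^\top u_l,\qquad(E_\pi u)_k=E_{i_k}u_k.$$

The operator $K$ is reversible because each $\Gamma_t$ is symmetric. The solution of (15) is $\delta=F_\pi e$, where

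$$F_\pi=\sum_{j=0}^{n-1}\frac{(-1)^j}{(1+\mu)^{j+1}}(E_\pi K)^jE_\pi.$$

If $\check\pi$ is the reverse of $\pi$, then $F_\pi^*=JF_{\check\pi}J$. Thus $F=n\,\mathbb EF_\pi$ is reversible. It is block triangular with diagonal blocks $(1+\mu)^{-1}I$, so it is invertible. Since $D=Fe$ and $A\,\mathbb Eq=-hKD$, we may take $B=(1+\mu)I-F^{-1}+hK$. Every $D$ arises from some $e$, so the bound on $b$ gives $\|B\|\le C\omega$. ∎

### A.2 The mean trajectory

From now on, $X_k=(x_k,y_k)$ denotes the *expected* iterate within the epoch, and $X^+$ denotes the random final state. By (14) and Lemma 3, for $0\le k<n$,

$$\begin{gathered}
y_{k+1}=y_k+hD_k,\qquad(I+h\Lambda)x_{k+1}=x_k-hA^\top(y_{k+1}+D_k),\\
Ax_k=(1+\mu)D_k+\mu y_0-(BD)_k.
\end{gathered} \tag{18}$$

Define the quadratic forms

$$N(X)=|x|_{I+h\Lambda}^2+|y|^2,\qquad V_0(X)=N(X)+2h\langle Ax,y\rangle,$$

$$\mathcal D=\mathcal D(X_0)=\|D\|^2+h\sum_{k=0}^n|x_k|_\Lambda^2+\mu|y_0|^2.$$

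Then $|V_0-N|\le\sqrt\omega\,N$, $|y_k-y_0|\le\|D\|$ and $\|Ax\|\le C\sqrt{\mathcal D}$.

Let $G_k=|x_k|^2+2h\langle Ax_k,y_k\rangle$. Take the inner product of the primal update in (18) with $2x_{k+1}$, and use

$$2h|\langle A(x_{k+1}-x_k),D_k\rangle|\le|x_{k+1}-x_k|^2+h\omega|D_k|^2.$$

This yields

$$G_{k+1}-G_k\le-2h|x_{k+1}|_\Lambda^2-2h\langle Ax_k,y_k+D_k\rangle+h\omega|D_k|^2. \tag{19}$$

Sum (19) over the epoch and substitute $Ax=D+\mu(y_0+D)-BD$. The three resulting terms satisfy

$$\begin{aligned}
2\langle D,y+D\rangle&=|y_n|^2-|y_0|^2+(2-h)\|D\|^2,\\
2\mu\langle y_0+D,y+D\rangle&\ge\mu|y_0|^2-C\omega\|D\|^2,\\
2\langle BD,y+D\rangle&\le2\langle y_0,BD\rangle+C\omega\|D\|^2.
\end{aligned}$$

Since $h\le1/2$, we obtain

$$V_0(X_n)-V_0(X_0)\le-\mathcal D-\big(\tfrac12-C\omega\big)\|D\|^2+2\langle y_0,BD\rangle. \tag{20}$$

The last term is not controlled by $\mathcal D$ when $\mu$ is small. The next lemma removes it.

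### A.3 Correcting the bias

**Lemma 4.** *There are a symmetric matrix $\Theta$ with $\|\Theta\|\le C\omega$ and a linear map $\ell:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ such that every mean trajectory satisfies*

$$h\sum_{k<n}(BD)_k=\Theta(y_n-y_0)+\ell(X_n)-\ell(X_0),\qquad|\ell(X_0)|+|\ell(X_n)|\le C\omega\sqrt{\mathcal D}.$$

*Proof.* Let $T$ be the cyclic shift $(Tu)_k=u_{k+1\bmod n}$, let $\partial=n(I-T)$, and let $P$ be the orthogonal projection onto sequences with mean zero. We have $\langle u,\partial u\rangle=\frac h2\|\partial u\|^2$. On mean-zero sequences, the singular values of $\partial$ are at least $2n\sin(\pi/n)\ge4$. Thus $\partial$ and $\partial+\Lambda$ are invertible there.

For a mean-zero sequence $W$ in $\mathbb R^n$, define the mean-zero periodic sequences

$$u=(\partial+\Lambda)^{-1}A^\top W,\qquad U=TAu,\qquad w=\partial^{-1}U,$$

and set

$$LW=(1+\mu)W+U+w-PB^*W.$$

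The map $W\mapsto U+w$ is reversible, since $JTJ=T^*$ and $T$ commutes with the termwise action of matrices. Hence $L$ is reversible on the mean-zero sequences.

Using $Tu=u-h\partial u$, we find

$$\langle W,U\rangle=\|u\|_\Lambda^2+\tfrac h2\|\partial u\|^2-h\langle A^\top W,\partial u\rangle\ge\|u\|_\Lambda^2-\tfrac\omega2\|W\|^2.$$

Therefore

$$\|W+U\|^2\ge(1-\omega)\|W\|^2+\|U\|^2+2\|u\|_\Lambda^2.$$

Since $\|w\|\le\|U\|/4$, it follows that $\|LW\|\ge\frac12\|W+U\|$ for small $\omega$. In particular, $L$ is invertible.

Given $c\in\mathbb R^n$, take $W=L^{-1}PB^*c$, and let $\Theta c$ be the mean of $B^*(c+W)$. The preceding estimates give

$$\|W\|+\|U\|+\|w\|+\|u\|_\Lambda+|\Theta c|\le C\omega|c|. \tag{21}$$

The matrix $\Theta$ is the compression to constant sequences of the reversible operator $B^*+B^*PL^{-1}PB^*$. Since $J$ fixes constant sequences, $\Theta$ is symmetric.

The equation $LW=PB^*c$ can be rewritten as

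$$B^*c=\Theta c+(1+\mu)W-B^*W+U+w.$$

Pair it with $D$. By (18), and because $W$ is orthogonal to the constant sequence $\mu y_0$,

$$\langle c,BD\rangle=\langle\Theta c,y_n-y_0\rangle+\langle W,Ax\rangle+\langle U+w,D\rangle. \tag{22}$$

Now set $\ell_k=\langle w_k,y_k\rangle-\langle(I+h\Lambda)u_k,x_k\rangle$ for $0\le k\le n$. We have $w_k-w_{k+1}=hU_k$ and $(I+h\Lambda)u_k-u_{k+1}=hA^\top W_k$. Together with (18), these give

$$\ell_{k+1}-\ell_k=h\langle W_k,Ax_k\rangle+h\langle U_k+w_k,D_k\rangle. \tag{23}$$

The sequences $u$ and $w$ are periodic and linear in $c$. Hence there is a single linear map $\ell$ with $\ell_0=\langle c,\ell(X_0)\rangle$ and $\ell_n=\langle c,\ell(X_n)\rangle$. Summing (23) and comparing with (22) proves the identity.

By (21) and (23), any two of the numbers $\ell_k$ differ by at most $C\omega|c|\sqrt{\mathcal D}$. It remains to bound their average. Since $w$ has mean zero and $u=\partial^{-1}(A^\top W-\Lambda u)$,

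$$h\sum_{k<n}\ell_k=\langle w,y-y_0\rangle-\langle\partial^{-1}W,Ax\rangle+\langle\partial^{-1}u-hu,\Lambda x\rangle.$$

By (21), each term is at most $C\omega|c|\sqrt{\mathcal D}$ in absolute value. ∎

### A.4 Completing the proof

Define the quadratic form

$$V(X)=V_0(X)-\langle y,\Theta y\rangle-2\langle y,\ell(X)\rangle.$$

Since $V_0\ge0$, inequality (20) gives $\mathcal D\le V_0(X_0)+C\omega|y_0|\sqrt{\mathcal D}$, and hence $\mathcal D\le CN(X_0)$. Lemma 4 then yields $|\ell(X)|\le C\omega\sqrt{N(X)}$ for every $X$. Consequently

$$|V-N|\le C\sqrt\omega\,N. \tag{24}$$

Write $\Delta y=y_n-y_0$. Lemma 4, the symmetry of $\Theta$ and (20) give

$$\begin{aligned}
V(X_n)-V(X_0)&=V_0(X_n)-V_0(X_0)-2\langle y_0,BD\rangle-\langle\Delta y,\Theta\Delta y+2\ell(X_n)\rangle\\
&\le-(1-C\omega)\mathcal D-\tfrac12\|D\|^2.
\end{aligned}$$

The increments $\delta_k$ have disjoint supports, so the variance of the dual part of $X^+$ is at most $M$. By Lemma 3 and (24),

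$$\mathbb EV(X^+)-V(X_n)=\mathbb EV(X^+-X_n)\le(1+C\sqrt\omega)\|D\|^2.$$

Since $\|D\|^2\le\mathcal D$, for small $\omega$ we conclude that

$$\mathbb EV(X^+)\le V(X_0)-\tfrac14\mathcal D(X_0). \tag{25}$$

*The rate.* Suppose that $\rho=\min\{\mu,\lambda_{\min}(\Lambda)\}>0$. Summing (19) from $k$ to $n-1$ gives $G_n\le G_k+C(\mathcal D+|y_0|^2)$. Averaging over $k$ yields

$$N(X_n)\le C\big(\|x\|^2+|y_0|^2+\mathcal D\big)\le C\mathcal D/\rho.$$

Thus $\mathbb EV(X^+)\le C\mathcal D/\rho$, and (25) implies $(1+c\rho)\,\mathbb EV(X^+)\le V(X_0)$ for an absolute $c>0$. Iterating over epochs, applying (24) and undoing the normalization gives the stated bound.

*Convergence without strong convexity.* The saddle points form the subspace

$$\mathcal N=\{(x,y):\Lambda x=0,\ Ax=0,\ A^\top y=0,\ \mu y=0\}.$$

They are fixed by every iteration, and $\mathcal D$ vanishes on them.

Conversely, suppose that $\mathcal D(X_0)=0$. Then $D=0$, $\mu y_0=0$ and $\Lambda x_k=0$ for all $k$. Since $n\ge2$, (18) gives $Ax_0=Ax_1=0$ and $x_1=x_0-hA^\top y_0$. Hence $AA^\top y_0=0$, so $A^\top y_0=0$ and $X_0\in\mathcal N$.

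The form $\mathcal D$ therefore dominates a positive multiple of $d(X)^2=\min_{Z\in\mathcal N}V(X-Z)$. Applying (25) to $X_0-Z$, with $Z$ the minimizer, shows that $\mathbb E\,d^2$ decreases geometrically from epoch to epoch.

Within an epoch, the displacement of any iterate from $X_0$ is a linear function of $X_0$ that vanishes on $\mathcal N$. It is therefore bounded by a problem-dependent multiple of $d(X_0)$. These bounds are summable almost surely and geometrically summable in $L^2$. Hence the iterates converge to a point of $\mathcal N$, almost surely and linearly in mean square. ∎

## B Proof of Lemma 1

Here constants may depend on $n$ and the limits in (8), but not on $\kappa$. Recall that $\nu=O(\kappa)$.

**(a)** Suppose that $\kappa$, $\nu$ and $C_1\kappa$ are at most one. The initial state is then bounded independently of $C_1$, and so are all variables during the $n$ steps of (10). Since $\Pi$ is nonexpansive, for $1\le k\le n$ we have

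$$|p_k-p_0|+|\bar p_k-p_0|+|\zeta_k-\phi(p_0,\eta)|\le C\kappa,$$

with $C$ independent of $C_1$. Because $n\ge2$, this bound applies to both $\zeta_n$ and $\zeta_{n-1}$. Hence $\zeta_n$ and $\bar\zeta_n$ lie within $C'\kappa$ of $\phi(p_n,\eta)$, with $C'$ independent of $C_1$. Fix $C_1=2C'$.

It follows that $e_k=\mathbf 1^\top\phi(p_0,\eta)-\xi+O(\kappa)$ throughout the epoch. Let $k_1<k_2$ be the positions occupied by examples 1 and 2, in either order, and put $b=b_{k_1}=-b_{k_2}$. Then

$$p_n=p_0-\kappa(e_{k_1}+e_{k_2})=p_0-2\kappa\big(\mathbf 1^\top\phi(p_0,\eta)-\xi\big)+O(\kappa^2).$$

The slopes of $\mathbf 1^\top\phi(\cdot,\eta)$ lie in $[1,3]$. For small $\kappa$, this gives

$$|p_n-p^*|\le(1-2\kappa)\sqrt\kappa+O(\kappa^2)\le(1-\kappa)\sqrt\kappa.$$

**(b)** From (10), $\Xi=b(e_{k_1}-e_{k_2})$. This is $O(\kappa)$ by the estimate on $e_k$ above.

**(c)** Off $\mathcal U$, both $|p^*|$ and $|p^*-\eta|$ are bounded away from zero. Every argument of $\Pi$ during the epoch is within $O(\sqrt\kappa)$ of $(p^*,p^*,p^*-\eta)$. For small $\kappa$, the map $\Pi$ therefore acts as one fixed coordinate projection, which keeps $\chi(\psi)$ coordinates.

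Condition on $(k_1,k_2)$, so that $b$ is a uniform sign, and compare the runs with $b=1$ and $b=-1$. Their states agree up to time $k_1$, and their values of $d_{k_1}$ differ by $2\xi$. Both have $d_k=0$ for $k_1<k<k_2$. Define

$$\gamma_0=0,\qquad\gamma_1=1+n\theta,\qquad\gamma_t=1\quad(t\ge2).$$

For $1\le t\le k_2-k_1$, the two values of $\bar p_{k_1+t}$ differ by $-2\kappa\xi\gamma_t$. Since $\nu=O(\kappa)$, the two values of $\mathbf 1^\top\zeta_{k_1+t}$ differ by $-2\kappa\xi\chi\gamma_t+O(\kappa^2)$. As $e_{k_1}$ does not depend on $b$, we obtain, with $t=k_2-k_1$,

$$\mathbb E[\Xi\mid k_1,k_2]=\kappa\xi\chi\big((1+\beta)\gamma_t-\beta\gamma_{t-1}\big)+O(\kappa^2).$$

The gap $k_2-k_1$ equals $t$ with probability $P_t=2(n-t)/(n(n-1))$. This sequence is decreasing, and $P_n=0$. Averaging over the gap proves (c) with

$$c_*=\sum_{t=1}^{n-1}P_t\gamma_t+\beta\sum_{t=1}^{n-1}(P_t-P_{t+1})\gamma_t\ge1.$$

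For $\beta=0$ this reduces to $c_*=1+2\theta$. ∎
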